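\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof and a Correction of the Spectral Bound on
Battery Equalization Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang \emph{et al.} bounded the equalization time of an actively
balanced battery pack through the second smallest eigenvalue of a
hypergraph Laplacian. We give a short proof based on charge
conservation and one polarization identity. It assumes a fixed
topology with a positive spectral gap, no external current, and
gains, possibly time-varying, that are bounded below and satisfy a
step-size condition. For equal cell capacities, it gives exactly
their bound. For unequal capacities, their bound is false in general,
and the same proof gives it with the initial imbalance multiplied by
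$\sqrt{Q_{\max}/Q_{\min}}$, where $Q_{\max}$ and $Q_{\min}$ are the
extreme capacities. The decay rate is unchanged. We also determine
all packs for which the original bound holds for every admissible
choice of gains.
\end{abstract}

\begin{IEEEkeywords}
Active battery equalization, equalization time, hypergraph
Laplacian, weighted consensus.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$K(k),k_s$}]
\item[$C$, $c_l$] Incidence matrix and its $l$-th column.
\item[$D$, $d_s$] Diagonal system matrix and its least diagonal entry.
\item[$K(k)$, $k_s$] Gain matrix and a lower bound on all gains.
\item[$n$, $n_e$] Numbers of cells and of equalizers.
\item[$P$] Centering matrix $I-\frac1n 1_n1_n^T$.
\item[$Q_i$] Capacity of cell $i$.
\item[$T_0$, $T_e$] Sampling period and equalization time.
\item[$x$, $\delta(x)$] State-of-charge vector and its imbalance $\|Px\|$.
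\item[$\gamma$, $\rho$] $d_sk_s\lambda$ and $1-\gamma$.
\item[$\kappa$] Capacity ratio $Q_{\max}/Q_{\min}$.
\item[$\lambda$] Second smallest eigenvalue of $CC^T$.
\end{IEEEdescription}

\section{Introduction}

Cells connected in series drift apart in state-of-charge (SOC), which
reduces the usable capacity of a pack. Active equalizers counter this
drift by moving charge, and the time they need is a main criterion
for choosing their arrangement. Chen \emph{et al.} \cite{chen}
analyzed three arrangements with separate models. Ouyang
\emph{et al.} \cite{ouyang} introduced one hypergraph model for many
arrangements. Their main result \cite[Lemma~2]{ouyang} bounds the
equalization time through the second smallest eigenvalue of the
hypergraph Laplacian.

The proof in \cite{ouyang} expands the imbalance as a product of
matrices. It bounds this product by a power of a comparison matrix,
referring to earlier work for that step, and then applies a
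spectral-radius formula from \cite{xiao}. The closest related
arguments concern averaging with node weights. The limit of such
iterations is identified in \cite{pedroche}. Singular-value estimates
for time-varying Markov chains are developed in \cite{sz}, and
Charron-Bost \cite[Thm.~13, Cor.~14]{cb} proves decay of the weighted
variance when the update matrices share a Perron vector. These three
works treat stochastic matrices, whereas a hypergraph update matrix
may have negative entries.

This paper argues directly with two consecutive states. Its
ingredients are classical. The weighted norm is the one used in
\cite{sz,cb}. Comparing variances under two weightings is a device of
Diaconis and Saloff-Coste \cite{dsc}. The polarization step is the
textbook way to bound a symmetric operator by its quadratic form
\cite[Ch.~II]{conway}. Each step is carried out in full below.

Our contributions are as follows. They concern a fixed topology
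without external current, under the spectral-gap, gain, and step-size
conditions of Assumptions~\ref{A1} and~\ref{A2}.

\begin{enumerate}
\item A short proof covers all capacities and time-varying gains
(Theorem~\ref{T1}). It yields the bound of \cite{ouyang} for equal
capacities. In general, it yields that bound with the initial
imbalance multiplied by $\sqrt\kappa$.

\item The bound of \cite{ouyang} is stated for arbitrary capacities,
and it is false in that generality. We identify exactly the packs for
which it holds for all admissible gains, and we prove it for each of
them (Theorem~\ref{T2}).
\end{enumerate}

Section~\ref{S2} sets out the model, and Section~\ref{S3} contains
the proofs. Section~\ref{S4} gives counterexamples and discusses
sharpness. Section~\ref{S5} concludes. All references to the contents
of \cite{ouyang} are to its arXiv version.

\section{Active Equalization Systems and Their Model}\label{S2}

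\subsection{Pack Dynamics}

We use the model of \cite{ouyang}. A pack has $n\ge2$ cells with SOC
vector $x(k)\in\mathbb R^n$. Equalizer $l$ carries a current $u_l(k)$
and draws the currents $c_lu_l(k)$ from the cells, where $c_l\ne0$.
For example, a cell-cell (CC) equalizer has one entry $1$, one entry
$-1$, and zeros elsewhere. The series-based topology has one CC
equalizer for each pair of adjacent cells. With
$C=[c_1,\dots,c_{n_e}]$ and external current $I_s$,
\begin{equation}\label{open}
x(k+1)=x(k)-DCu(k)-D1_nI_s(k).
\end{equation}
Here $D=\operatorname{diag}\{\eta T_0/(3600Q_i)\}$, $\eta$ is the
coulombic efficiency, and $1_n$ is the all-ones vector. All equalizer
types in \cite{ouyang} satisfy
\begin{equation}\label{zero}
C^T1_n=0,
\end{equation}
and our theorems apply to every $C$ with this property.

As in \cite[Lemma~2]{ouyang}, the equalization time is studied for
$I_s=0$ and $u(k)=K(k)C^Tx(k)$, so that
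\begin{equation}\label{closed}
x(k+1)=x(k)-DCK(k)C^Tx(k).
\end{equation}
The diagonal gain matrix $K(k)$ may depend on the state. We regard it
as the sequence of matrices realized along the trajectory under
study.

\subsection{Equalization Time and Assumptions}

Let $\bar x=\frac1n1_n1_n^Tx$, and let
$\delta(x)=\|x-\bar x\|=\|Px\|$ in the Euclidean norm. For a
tolerance $\epsilon>0$, the equalization time is
\begin{equation}\label{Te}
T_e=\inf\{\tau\ge0:\ \delta(x(k))\le n\epsilon
\text{ whenever }kT_0\ge\tau\}.
\end{equation}
Write $d_s=\eta T_0/(3600Q_{\max})$, $\gamma=d_sk_s\lambda$, and
$\rho=1-\gamma$. The bound claimed in \cite{ouyang} is
\begin{equation}\label{orig}
T_e\le\frac{\log\delta(x(0))-\log(n\epsilon)}{-\log\rho}\,T_0 .
\end{equation}
A negative upper bound on $T_e$ is read as zero. If $\tau$ in
\eqref{Te} is restricted to sampling instants, all upper bounds are
rounded up to a multiple of $T_0$.

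\begin{ass}\label{A1}
All diagonal entries of all $K(k)$ are at least $k_s>0$, and
$0<\gamma<1$.
\end{ass}

\begin{ass}\label{A2}
For every $k$, $CK(k)C^T\preceq(2-\gamma)D^{-1}$. Equivalently, no
eigenvalue of $DCK(k)C^T$ exceeds $2-\gamma$.
\end{ass}

Gains satisfying both assumptions are called \emph{admissible}. The
condition $0<\gamma<1$ makes the denominator of \eqref{orig} positive
and finite.

\begin{rem}
Assumption~\ref{A2} makes precise the small-step requirement that
appears inside the proof in \cite{ouyang}. It holds whenever the
product of the largest entry of $D$, the largest gain, and
$\lambda_{\max}(CC^T)$ is at most one. For constant gains, it is
necessary. Indeed, suppose that $DCKC^Tv=\mu v$ with $v\ne0$ and
$\mu>2-\gamma$. Then $\delta(v)>0$, and $x(0)=v$ gives
$\delta(x(k))=(\mu-1)^k\delta(v)$. Since $\mu-1>\rho$, the bound
\eqref{orig} fails for small $\epsilon$.
\end{rem}

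\section{Analysis of Equalization Performance}\label{S3}

\subsection{Number of Equalizers}

For completeness, we first recover \cite[Lemma~1]{ouyang} by counting
dimensions. This result is not used later.

\begin{lemma}
Fix $C$ and the external current in \eqref{open}. If every
$x(0)\in\mathbb R^n$ can be steered to equal SOCs in finitely many
steps, then $n_e\ge\operatorname{rank}C\ge n-1$.
\end{lemma}

\begin{IEEEproof}
The initial states that can be balanced at step $k$ lie in one
translate of $\operatorname{range}(DC)+\mathbb R1_n$. Countably many
translates of a proper subspace cannot cover $\mathbb R^n$, so
$\operatorname{rank}C+1\ge n$.
\end{IEEEproof}

\subsection{Bound on the Equalization Time}

The only spectral fact needed is the Rayleigh inequality
$\|C^Tw\|^2\ge\lambda\,\delta(w)^2$. By \eqref{zero}, this is the
variational definition of $\lambda$.

\begin{theorem}\label{T1}
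Under Assumptions~\ref{A1} and~\ref{A2}, every solution of
\eqref{closed} satisfies
\begin{equation}\label{decay}
\delta(x(k))\le\sqrt\kappa\,\rho^k\,\delta(x(0)),
\end{equation}
and hence
\begin{equation}\label{new}
T_e\le
\frac{\log\big(\sqrt\kappa\,\delta(x(0))\big)-\log(n\epsilon)}
{-\log\rho}\,T_0 .
\end{equation}
For equal capacities, this is exactly \eqref{orig}.
\end{theorem}

\begin{IEEEproof}
Let $W=d_sD^{-1}=\operatorname{diag}\{Q_i/Q_{\max}\}$ and
$\|w\|_W^2=w^TWw$. By \eqref{zero}, the charge $1_n^TWx(k)$ is
constant. Subtracting a fixed multiple of $1_n$ from the trajectory
affects neither \eqref{closed} nor $\delta$, so we may take this
charge to be zero.

Any $w$ of zero charge is $W$-orthogonal to $\bar w$. By Pythagoras'
theorem and $\kappa^{-1}I\preceq W\preceq I$,
\begin{equation}\label{chain}
\|w\|_W\le\|w-\bar w\|_W\le\delta(w)\le\|w\|\le\sqrt\kappa\,\|w\|_W .
\end{equation}
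Fix $k$ and put $B=W-d_sCK(k)C^T$. For such $w$,
\begin{equation}\label{form}
-\rho\|w\|_W^2\le w^TBw\le\|w\|_W^2-\gamma\,\delta(w)^2
\le\rho\|w\|_W^2 .
\end{equation}
The three inequalities follow, in order, from Assumption~\ref{A2},
from $K(k)\succeq k_sI$ with the Rayleigh inequality, and from
\eqref{chain}.

Let $y=x(k)$ and $z=x(k+1)$, so that $Wz=By$. Applying \eqref{form}
to $p=\rho y+z$ and $q=\rho y-z$ gives
\begin{align*}
4\rho\|z\|_W^2&=4\rho\,z^TBy=p^TBp-q^TBq\\
&\le\rho\big(\|p\|_W^2+\|q\|_W^2\big)
=2\rho^3\|y\|_W^2+2\rho\|z\|_W^2 .
\end{align*}
Thus $\|z\|_W\le\rho\|y\|_W$. Iterating and using \eqref{chain} at
both ends proves \eqref{decay}. Solving
$\sqrt\kappa\,\rho^k\delta(x(0))\le n\epsilon$ for $kT_0$ gives
\eqref{new}.
\end{IEEEproof}

\begin{rem}
The proof needs no product expansion, comparison matrix,
diagonalization, or singular-value estimate. It also shows that the
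capacity-weighted imbalance $\min_a\|x-a1_n\|_W$ contracts by $\rho$
at every step. If this quantity replaces $\delta$ in \eqref{Te} and
\eqref{orig}, then \eqref{orig} holds for all capacities without an
extra factor.
\end{rem}

\subsection{Packs for Which the Original Bound Holds}

With $A(k)=I-DCK(k)C^T$, the product expansion in \cite{ouyang} is
derived from $A(k)1_n=1_n$. It also needs $1_n^TA(k)=1_n^T$, which
generally fails for unequal capacities. The next result shows when
the conclusion survives.

\begin{theorem}\label{T2}
Fix $D$, and fix $C$ with \eqref{zero} and $\lambda>0$. The bound
\eqref{orig} holds for all admissible gains, initial states, and
tolerances if and only if
\begin{equation}\label{cond}
PDc_l\text{ is a multiple of }c_l\text{ for every }l.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that $PDC=C\Theta$ with
$\Theta=\operatorname{diag}\{\theta_l\}$. Then
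$\theta_l=c_l^TDc_l/\|c_l\|^2\ge d_s$, and
\[
Px(k+1)=Px(k)-C\Theta K(k)C^TPx(k).
\]
This is \eqref{closed} for an equal-capacity pack with system matrix
$d_sI$ and gains $\Theta K(k)/d_s\succeq k_sI$. Assumption~\ref{A2}
carries over, because $C\Theta K(k)C^T=PDCK(k)C^T$ has the same
eigenvalues as $DCK(k)C^TP=DCK(k)C^T$. Theorem~\ref{T1} with
$\kappa=1$ now gives \eqref{orig}.

For the converse, observe that \eqref{orig} fails for some $\epsilon$
whenever
\begin{equation}\label{fail}
\delta(x(1))>\rho\,\delta(x(0))>0.
\end{equation}
Indeed, take $n\epsilon$ strictly between $\rho\,\delta(x(0))$ and
$\min\{\delta(x(0)),\delta(x(1))\}$. The right side of \eqref{orig}
is then below $T_0$, although samples $0$ and $1$ both violate the
tolerance.

If \eqref{cond} fails for some $l$, then $c_l$ and $PDc_l$ are
linearly independent vectors orthogonal to $1_n$. Choose
$y\perp1_n$ with $y^Tc_l=1$ and $y^TDc_l=-1$. Let $K=h(E_l+tI)$,
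where $E_l$ has a single nonzero entry, equal to $1$, at position
$(l,l)$. For small $t>0$,
\[
y^TDCKC^Ty=h\big(-1+t\,y^TDCC^Ty\big)<0,
\]
and these constant gains are admissible for all small $h>0$. With
$x(0)=y$, we obtain
\[
\delta(x(1))\ge\frac{y^Tx(1)}{\|y\|}>\|y\|=\delta(x(0)),
\]
which implies \eqref{fail}.
\end{IEEEproof}

\begin{rem}
Consider the series-based topology with $n\ge3$. Condition
\eqref{cond} says that each $Dc_l-\theta_lc_l$ is a multiple of
$1_n$. This vector has a zero entry, so it vanishes, which forces
$Q_l=Q_{l+1}$. Hence \eqref{orig} holds for all admissible gains
exactly when all capacities are equal. The counterexamples are
physically meaningful, since scaling $y$ and adding a multiple of
$1_n$ places the initial SOCs in any prescribed interval.
\end{rem}

\section{Examples and Discussion}\label{S4}

\subsection{A Three-Cell Counterexample}

The failure of \eqref{orig} can exceed any rounding effect. Take the
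series-based topology with $n=3$, for which $\lambda=1$. Let the
capacities be $(1,4,4)$~Ah, with $\eta=1$, $T_0=1.44$~s, and
$K=\operatorname{diag}\{100,1\}$. Then
$D=10^{-4}\operatorname{diag}\{4,1,1\}$ and $\gamma=10^{-4}$. The
gains are admissible, since the eigenvalues of $DCKC^T$ are
nonnegative and sum to $0.0502$.

Measure SOC in percent, and let $x(0)=[52,53,45]^T$ and
$\epsilon=2.05$. The differences $a=x_2-x_1$ and $b=x_2-x_3$ start at
$1$ and $8$, and obey
\begin{align*}
a(k+1)&=0.95\,a(k)-0.0001\,b(k),\\
b(k+1)&=0.9998\,b(k)-0.01\,a(k).
\end{align*}
Induction shows that, for $k\le50$, both are positive and
\begin{gather*}
0.95^k-0.016\le a(k)\le0.95^k,\\
8-0.2(1-0.95^k)-0.0016k\le b(k)\le8 .
\end{gather*}
In particular, $0<a(50)<0.08$ and $b(50)\ge7.72$. Since
$\delta^2=\frac23(a^2-ab+b^2)$, we have $\delta(x(0))^2=38$ and
\[
\delta(x(50))^2\ge\tfrac23\cdot7.72\cdot7.64>39>(n\epsilon)^2 .
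\]
Therefore $T_e\ge72$~s. However, the right side of \eqref{orig} is at
most $14400\log(\sqrt{38}/6.15)$~s, which is less than $34$~s.

\subsection{A Counterexample With Equal Gains}

Equal gains do not restore \eqref{orig}. Take the series-based
topology with $n\ge3$, so that $\lambda=2-2\cos(\pi/n)$. Let
$K=k_sI$ with $k_s$ small, and let $D=d_s(I+te_1e_1^T)$, where $t>0$
and $e_1$ is the first unit vector. Put $R=CC^T-\lambda P$ and
$g=R_{11}=1-\lambda(n-1)/n>0$.

The eigenvector $v_i=\cos((i-\frac12)\pi/n)$ satisfies $v\perp1_n$,
$Rv=0$, and $v_1\ne0$. Choose $x(0)=y=Pe_1+sv$, with $s$ such that
$y_1=-g/(2\lambda)$. Then $y^TRy=g$ and $(CC^Ty)_1=g/2$, so
\[
y^Tx(1)=\rho\|y\|^2+d_sk_s\Big(\frac{tg^2}{4\lambda}-g\Big).
\]
Thus \eqref{fail} holds whenever $t>4\lambda/g$. For $n=128$, a
capacity deficit of $0.25\%$ in the first cell is enough.

\subsection{Sharpness of the Capacity Factor}

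Over all $C$ satisfying \eqref{zero}, the factor $\sqrt\kappa$ in
\eqref{decay} cannot be reduced. The construction uses the familiar
idea of turning a vector through many nearly aligned projections, as
in a chain of polarizers.

Let $n=4$ and $W=\operatorname{diag}\{1,1,\kappa^{-1},\kappa^{-1}\}$.
The vectors
\[
f_1=\tfrac1{\sqrt2}[1,-1,0,0]^T,\qquad
f_2=\sqrt{\tfrac\kappa2}\,[0,0,1,-1]^T
\]
are $W$-orthonormal, with $\delta(f_1)=1$ and
$\delta(f_2)=\sqrt\kappa$. For $\varphi=\pi/(2N)$ and $1\le j\le N$,
set $v_j=\cos(j\varphi)f_2-\sin(j\varphi)f_1$ and $c_j=Wv_j$. Append
the series-based columns to $C$, so that $\lambda>0$.

Use $K(j-1)=E_j/d_s+tI$ for $1\le j\le N$, and $K=tI$ afterward.
These gains are admissible for small $t>0$. As $t\to0$, we have
$\rho\to1$, and step $j$ tends to the projection $I-v_jv_j^TW$.
Starting from $x(0)=f_1$, it follows that
$x(N)\to(\cos\varphi)^Nf_2$. Finally, $(\cos\varphi)^N\to1$ as
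$N\to\infty$.

This construction uses general zero-sum columns. For a particular
circuit topology, a smaller factor may be possible.

\section{Conclusions}\label{S5}

Under Assumptions~\ref{A1} and~\ref{A2} and without external current,
charge conservation and one polarization identity bound the
equalization time of a pack with a fixed topology. The original bound
of Ouyang \emph{et al.} holds for all admissible gains exactly under
\eqref{cond}, and in particular for equal capacities. For every other
pack, it fails for some admissible gains, but becomes valid after
adding $T_0\log\kappa/(-2\log\rho)$ to its right side. This term does
not depend on the tolerance, so the guaranteed decay rate is still
the one given by the second smallest Laplacian eigenvalue.

\end{document}
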